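# Sharp Accelerated First-order Methods for Geodesically Convex Optimization on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We carry the exactly optimal first-order methods of Euclidean convex optimization over to manifolds of bounded curvature. For geodesically strongly convex problems, we improve the rate $O((1-\sqrt{\mu/L})^k)$ of Liu, Shang, Cheng, Cheng and Jiao to $O((1-\sqrt{\mu/L})^{2k})$. More precisely, for every $k$ our error bound exceeds the exact Euclidean minimax error by a factor of at most $\exp(O((KR^2)^{1/4}))$, where $K$ bounds the curvature and $R$ bounds the initial distance to the solution. This factor is independent of $k$, $\mu$, $L$ and the dimension. It tends to one as $KR^2\to0$, and its exponent has the best possible order as $KR^2\to\infty$. For geodesically convex problems we obtain the error $(1+o(1))\zeta LR^2/k^2$, where $\zeta$ is the usual comparison constant. Under nonnegative curvature this halves Nesterov's constant and is optimal.

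## 1 Introduction

We consider the problem

$$\min f(x),\qquad x\in\mathcal X\subset\mathcal M, \tag{1}$$

where $\mathcal M$ is a Riemannian manifold and $f$ is geodesically convex ($G$-convex) and geodesically $L$-smooth. Let $\mu\ge0$ be its strong convexity constant, $x_\star$ a minimizer, $q=\mu/L$, and $R\ge d(x_0,x_\star)$. Zhang and Sra [2] gave global rates for Riemannian gradient descent. Liu et al. [1] then proposed a Riemannian form of Nesterov's method [3], with error bounds $O((1-\sqrt q)^k)$ for $\mu>0$ and $2LD^2/k^2$ for $\mu=0$, where $D$ is the diameter of $\mathcal X$.

In Euclidean space, Nesterov's bounds are not optimal. For $\mu=0$, the minimax objective error after $k$ gradients is $(1+o(1))LR^2/k^2$ [4, 5]. For $\mu>0$, the triple momentum method [6] squares Nesterov's contraction factor, and the minimax error is known exactly. Define the increasing sequence

$$\beta_0=1,\qquad \beta_{k+1}-\beta_k=\sqrt{q(\beta_{k+1}^2-1)}>0. \tag{2}$$

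The information-theoretic exact method (ITEM) of Taylor and Drori [7] returns a point with $\|z_k-x_\star\|^2\le R^2/\beta_k^2$. In sufficiently high dimension, no deterministic first-order method has a smaller worst-case bound [8]. How much of this exact performance survives on a curved space?

### 1.1 Motivation and Challenges

Each iteration in [1] solves an equation containing the gradient at the unknown next point. Its curvature-free bounds therefore do not count gradient evaluations. When these are counted, some dependence on curvature is unavoidable [14, 15, 16]. For Lipschitz objectives, the precise order of this dependence was found recently [17, 18].

Implementable acceleration has been obtained locally [9], eventually [10], and globally with geometric penalties [11, 12]. None of these methods has a proved contraction factor better than Nesterov's. The extrapolation method of [21] has a local analysis that requires higher smoothness. The closest work is that of Zhou [13], who discretizes a Riemannian ITEM equation and proves that the iterates remain in a ball. Even in flat space, the resulting contraction factor is at best $(1+\sqrt q)^{-1}$. Thus, for the function class in (1), the guarantees known to us exceed $R^2/\beta_k^2$ by a factor exponential in $k$.

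There are two obstacles. First, the optimal Euclidean proofs rely on the interpolation inequality of [19], whose derivation uses the linear structure. (A Riemannian co-coercivity inequality is used in [22], under a stronger notion of convexity.) Second, these proofs have no slack with which to pay for geometric errors. Giving up a fixed amount of slack changes the exponential rate.

### 1.2 Contributions

- We prove an interpolation inequality with a small relative curvature error, assuming only ordinary $G$-convexity and smoothness.
- For $\mu>0$, we give a method whose error bound is within a factor $\exp(O((KR^2)^{1/4}))$ of $R^2/\beta_k^2$ for every $k$. A hyperbolic example shows that this order is necessary for large $KR^2$.
- For $\mu=0$, we obtain the leading constant $\zeta$, which is optimal over the class of nonnegatively curved manifolds.

The form of our iteration and energies comes from [7, 11, 13, 20]. The idea of letting the geometric allowance shrink along the run is due to Ahn and Sra [10]. The new ingredients are the interpolation estimate and a choice of coefficients that creates enough slack to absorb every curvature error at a summable cost.

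## 2 Notation and Preliminaries

Let $\mathcal M$ be complete. We write $\mathrm{Exp}$ for the exponential map, $\Gamma_x^y$ for parallel transport along the connecting geodesic, and $\mathbb B(x,r)$ for a closed ball. The set $\mathcal X$ is the open ball of radius $r_{\mathcal X}$ about $x_\star$. We assume that:

- geodesic segments in $\mathcal X$ are the unique shortest paths between their ends;
- closed balls contained in $\mathcal X$ are $G$-convex;
- sectional curvatures in $\mathcal X$ lie in $[-K_-,K]$, where $0\le K_-\le K$ and $K>0$.

The first two conditions hold for every radius on a Hadamard manifold, and for $r_{\mathcal X}\le\pi/2$ on the unit sphere. As in [1], $f$ is differentiable and, for $x,y\in\mathcal X$,

$$\frac\mu2d(x,y)^2\le f(y)-f(x)-\langle\operatorname{grad}f(x),\mathrm{Exp}_x^{-1}(y)\rangle\le\frac L2d(x,y)^2. \tag{3}$$

We assume $q\le1/2$ and put $\nu=q/(1-q)\le1$. Write $f_\star=f(x_\star)$, $\ell(x)=\mathrm{Exp}_x^{-1}(x_\star)$, and $H=\operatorname{Hess}\frac12d(\cdot,x_\star)^2=-\nabla\ell$.

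We use standard comparison estimates [23]. At distance $r$ from $x_\star$,

$$0\preceq H\preceq\zeta(r)I,\qquad \zeta(r)=r\sqrt{K_-}\coth(r\sqrt{K_-})\le1+r\sqrt K. \tag{4}$$

Here $\zeta\equiv1$ if $K_-=0$, and $\zeta(r)/r$ is nonincreasing. Also, $\|H-I\|\le Kr^2$ when $Kr^2\le1$.

If $\|H-I\|\le h$ along the geodesic from $y$ to $x=\mathrm{Exp}_y(u)$, integration gives

$$\|\Gamma_x^y\ell(x)-(\ell(y)-u)\|\le h\|u\|,\qquad \big|\|\ell(x)\|^2-\|\ell(y)-u\|^2\big|\le h\|u\|^2. \tag{5}$$

If $\mathbb B(y,t)\subset\mathcal X$, $Kt^2\le1$ and $\|u\|,\|u'\|\le t$, Rauch's theorem gives

$$(1-Kt^2)\|u-u'\|\le d(\mathrm{Exp}_yu,\mathrm{Exp}_yu')\le(1+Kt^2)\|u-u'\|. \tag{6}$$

Applying (3) to a descent step of length $d(x,x_\star)$ shows that

$$\|\operatorname{grad}f(x)\|\le L\,d(x,x_\star)\qquad\text{if }2d(x,x_\star)<r_{\mathcal X}. \tag{7}$$

The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $\Omega(\cdot)$ in the proofs hide universal constants only.

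## 3 An Accelerated Method for Geodesically Convex Optimization

Both algorithms maintain a point $x_k$ and a momentum $m_k\in T_{x_k}\mathcal M$, starting from $m_0=0$:

$$
\begin{aligned}
y_k&=\mathrm{Exp}_{x_k}(\tau_km_k),\qquad g_k=\operatorname{grad}f(y_k)/L,\qquad x_{k+1}=\mathrm{Exp}_{y_k}(-g_k),\\
m_{k+1}&=\Gamma_{y_k}^{x_{k+1}}\big[(1-C_k\tau_k)\Gamma_{x_k}^{y_k}m_k-(a_k-C_k)g_k\big].
\end{aligned}\tag{8}
$$

An iteration uses one gradient, and all the scalar coefficients can be computed in advance.

### 3.1 Geodesically Strongly Convex Cases

Set $A_0=0$ and $B_0=1$. Given $A_k$ and $B_k$, let

$$\gamma_k=(KR^2/B_k)^{1/4},\qquad \omega_k=1-\gamma_k,\qquad C_k=(B_k+1)/2.$$

Define $a_k>0$, $A_{k+1}=A_k+a_k$, $B_{k+1}=B_k+2\omega_k\nu a_k$ and $\tau_k$ by

$$a_k^2=a_kC_k+\omega_kA_kB_{k+1}+\omega_k^2A_{k+1}\sqrt{B_kB_{k+1}},\qquad \tau_k=\frac{1+\omega_k\sqrt{B_{k+1}/B_k}}{a_k}. \tag{9}$$

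The scalar equation has a unique positive root, because its right side divided by $a_k^2$ decreases from $\infty$ to $0$. Let $c_0\le1/10$ be the universal constant of Lemma 2 below.

**Algorithm 1** (strongly $G$-convex optimization). *Input:* $x_0,\mu,L,K,R$.

1. If $KR^2>c_0^4$, run the localization procedure of Appendix E. Replace $x_0$ by its output and $R$ by $c_0^2/\sqrt K$. If stopped during this procedure, return the original $x_0$.
2. Iterate (8) with the coefficients (9). After $j$ iterations, the output is $z_j=\mathrm{Exp}_{x_j}(m_j/B_j)$.

### 3.2 Geodesically Convex Cases

Given parameters $s,\chi,\xi>0$, set $C_k=1$ and

$$A_0=\frac\xi{s^4},\qquad a_k=\sqrt{\frac{2\chi A_k}{\xi}},\qquad A_{k+1}=A_k+a_k,\qquad \tau_k=\frac{\xi a_k}{A_k+\xi a_k}. \tag{10}$$

**Algorithm 2** (general $G$-convex optimization). *Input:* $x_0$, $L$, $\zeta=\zeta(R)$, and a budget of $N$ gradients.

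1. Set $s=(\zeta^2/N)^{1/6}$, $\chi=1-3s$ and $\xi=(1+s)^2\zeta/(1-s)$.
2. Take $n=\lceil8\zeta\xi/s^5\rceil$ Riemannian gradient steps of size $1/(2\zeta L)$.
3. From the resulting point, run $N-n$ iterations of (8) with the coefficients (10), and return the last $x_k$.

### 3.3 Key Lemmas

In the lemmas and their proofs we rescale $f$ so that $L=1$. Put

$$F(y)=f(y)-f_\star-\tfrac12\|\operatorname{grad}f(y)\|^2.$$

Without its last term, the following inequality is the Euclidean interpolation inequality of [19].

**Lemma 1** (Interpolation). *Let $g,g'$ be the gradients at $y,y'\in\mathcal X$, and suppose that $\mathrm{Exp}_{y'}(-g')=\mathrm{Exp}_y(v)$. If $\|g\|,\|g'\|,\|v\|\le t\le1/(12\sqrt K)$ and $\mathbb B(y,12t)\subset\mathcal X$, then*

$$F(y')\ge F(y)+\langle g,v+g\rangle+\frac\nu2\|v+g\|^2-60Kt^2\|g+\nu(v+g)\|^2.$$

**Lemma 2** (Strongly $G$-convex). *There is a universal $c_0\in(0,1/10]$ with the following property. If $\mu>0$, $KR^2\le c_0^4$ and $r_{\mathcal X}\ge1/\sqrt K$, then the scheme (8), (9) stays in $\mathcal X$, and $d(z_k,x_\star)^2\le R^2/B_k$ for all $k$.*

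**Lemma 3** (General $G$-convex). *Use the coefficients (10). Suppose that*

$$d(x_0,x_\star)^2+4A_0(f(x_0)-f_\star)\le\rho^2,$$

*and that $H\preceq(1-s)\xi I$ on $\mathbb B(x_\star,(1+s)\rho)\subset\mathcal X$. Assume either*

*(i) $s=1/16$ and $\chi=1/4$, or*

*(ii) $s\le1/120$, $K\rho^2s^3\le1/5000$ and $\chi=1-3s$.*

*Then the scheme (8) stays in this ball, and for $k\ge1$,*

$$f(x_k)-f_\star\le\frac{(1+s^2)^2\xi\rho^2}{\chi k^2}.$$

The proofs are in the Supplementary Materials.

## 4 Convergence Analysis

The next lemma shows that the slack built into (9) costs only a bounded factor over the entire run.

**Lemma 4.** *If $\mu>0$ and $\gamma_0\le1/10$, then $B_k\ge e^{-O(\gamma_0)}\beta_k^2$ for all $k$. Moreover, $\beta_k\ge(1-\sqrt q)\beta_{k+1}$ and $\beta_k^{-1}\asymp(1-\sqrt q)^k$.*

**Theorem 1** (Strongly $G$-convex). *Let $0<\mu\le L/2$ and $r_{\mathcal X}\ge\max\{5R,1/\sqrt K\}$. There are universal constants $c_1,c_2$ such that, for every $k\ge0$, the output $\hat x_k$ of Algorithm 1 after $k$ gradient evaluations satisfies*

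$$d(\hat x_k,x_\star)^2\le e^{c_1(KR^2)^{1/4}}\,\frac{R^2}{\beta_k^2}.$$

*Consequently,*

$$f(\hat x_k)-f_\star\le c_2\,e^{c_1(KR^2)^{1/4}}LR^2\left(1-\sqrt{\mu/L}\right)^{2k}.$$

Euclidean space satisfies our assumptions for every $K$. Together with [8], the theorem therefore determines the minimax squared distance over this class of manifolds, up to a factor depending only on $KR^2$. That factor cannot be substantially reduced.

**Proposition 1.** *For every sufficiently large $R$, there are $k,L\asymp R$ and a hyperbolic space of curvature $-1$ with the following property. For every deterministic first-order method, some instance with $\mu=1$ and $r_{\mathcal X}=5R$ forces*

$$d(\hat x_k,x_\star)^2\ge e^{\Omega(\sqrt R)}R^2/\beta_k^2.$$

Up to logarithms in the exponent, this follows from [15] and [16, Lemma 6]. Appendix G gives a short proof without that loss.

**Theorem 2** (General $G$-convex). *Let $r_{\mathcal X}>2R$ and $\zeta=\zeta(R)$. There is a universal $c_3$ such that, for $N\ge c_3\zeta^2(1+KR^2)^2$, the output $\hat x_N$ of Algorithm 2 satisfies*

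$$f(\hat x_N)-f_\star\le\left(1+c_3(\zeta^2/N)^{1/6}\right)\frac{\zeta LR^2}{N^2}.$$

Under nonnegative curvature, $\zeta=1$ and the leading term equals Drori's Euclidean lower bound [5]. We do not claim that the constant $\zeta$ is optimal under negative curvature.

**Table 1:** Contraction factors and leading error terms.

| Method | Factor per iteration, $\mu>0$ | Leading term, $\mu=0$ |
|---|---|---|
| Liu et al. [1] (implicit steps) | $1-\sqrt q$ | $2LD^2/k^2$ |
| Ahn and Sra [10] | $1-\sqrt q$ in the limit | not treated |
| Zhou [13] | at best $(1+\sqrt q)^{-1}$ | at least $2\zeta LR^2/k^2$ |
| This paper | $(1-\sqrt q)^2$ | $\zeta LR^2/k^2$ |
| Euclidean lower bounds [5, 8] | $(1-\sqrt q)^2$ | $LR^2/k^2$ |

## 5 Application for Matrix Karcher Mean Problems

For positive definite matrices $W_1,\dots,W_n$, let $f(X)=\frac1{2n}\sum_i d(X,W_i)^2$ in the affine-invariant metric. This is a Hadamard manifold with $K=1/2$, and $\mu=1$. The mean lies within $R=\max_i d(X_0,W_i)$ of $X_0$. With $r_{\mathcal X}=5R+\sqrt2$, Hessian comparison allows $L=2+7R/\sqrt2$, so Theorem 1 applies.

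To implement (8), store $X=UU^\top$ and represent the tangent vector $UMU^\top$ by the symmetric matrix $M$. A geodesic step $S$ replaces $U$ by $Ue^{S/2}$, and parallel transport leaves representatives unchanged. One iteration is therefore

$$
\begin{aligned}
U&\leftarrow Ue^{\tau_kM/2},& G&\leftarrow-\frac1{nL}\sum_i\log(U^{-1}W_iU^{-\top}),\\
U&\leftarrow Ue^{-G/2},& M&\leftarrow(1-C_k\tau_k)M-(a_k-C_k)G.
\end{aligned}
$$

The implementation in [1] approximates an implicit equation. These formulas implement the analyzed iteration exactly.

## 6 Conclusions

For strongly $G$-convex problems, bounded curvature costs only a constant factor relative to the exact Euclidean minimax error. For large $KR^2$, the logarithm of the worst such factor is $\Theta((KR^2)^{1/4})$. For $G$-convex problems, the optimal Euclidean leading constant survives under nonnegative curvature, while the exact constant under negative curvature remains open. We have not optimized the universal constants and report no experiments.

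# Supplementary Materials

Throughout Appendices A–F, $L=1$.

## A Proof of Lemma 1

Put $x=\mathrm{Exp}_y(v)$, $e=g+\nu(v+g)$ and $w=\mathrm{Exp}_y(v+e)$. Then $\|e\|\le3t$, and $v+e=(1+\nu)(v+g)$ has norm at most $4t$. By (6) at $y$,

$$d(w,x)\le(1+16Kt^2)\|e\|\le4t.$$

Hence $x,w\in\mathbb B(y',5t)\subset\mathcal X$. By (6) at $y'$ and $Kt^2\le1/144$,

$$\|\mathrm{Exp}_{y'}^{-1}(w)+g'\|^2\le\Big(\frac{1+16Kt^2}{1-25Kt^2}\Big)^2\|e\|^2\le(1+120Kt^2)\|e\|^2.$$

The upper bound in (3) at $y'$ and the lower bound at $y$ now give

$$F(y')+\big(\tfrac12+60Kt^2\big)\|e\|^2\ge f(w)-f_\star\ge F(y)+\tfrac12\|g\|^2+(1+\nu)\langle g,v+g\rangle+\tfrac{\nu(1+\nu)}2\|v+g\|^2.$$

Expanding $\frac12\|e\|^2$ proves the claim. ∎

## B Proof of Lemma 2

Let $F_k=F(y_{k-1})$ for $k\ge1$, let $F_0=0$, and define

$$\Phi_k=A_kF_k+\frac{C_k}2\|\ell(x_k)\|^2-\langle m_k,\ell(x_k)\rangle+\frac{\|m_k\|^2}{2\omega_kB_k}.$$

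We prove by induction that

$$\Phi_k\le R^2/2,\qquad A_kF_k\ge\tfrac12(C_k-1)\|\ell(x_k)\|^2. \tag{11}$$

Both statements hold at $k=0$. Assume them through index $k$. We omit that index and use the subscript $+$ for $k+1$. No hidden constant depends on $c_0$, which is fixed at the end.

**Step 1: sizes of the coefficients.** The $\omega_j$ are nondecreasing and lie in $[1/2,1]$, and $C-1=\nu\sum_{j<k}\omega_ja_j$. Thus

$$\nu A/2\le C-1\le\omega\nu A,\qquad C_+-1\le\omega\nu A_+. \tag{12}$$

Put $\eta=\nu a/C$. Since $C\le B\le2C$, (9) and (12) imply

$$\eta^2\le\nu\big[\eta+4(1+\eta)+2(2+\eta)\sqrt{1+\eta}\big].$$

So $\eta\lesssim1$. Returning to (9), we obtain

$$B\asymp B_+\asymp C\asymp C_+,\qquad C\le a\le A_+,\qquad a^2\asymp A_+C,\qquad \tau\asymp1/a. \tag{13}$$

**Step 2: location of the iterates.** With $u=m/B$, (11) and $1/\omega\ge1+\gamma$ give

$$\|\ell(x)-u\|^2+\gamma\|u\|^2\le R^2/B. \tag{14}$$

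Let $t=R/\sqrt{\gamma B}$, so that $Kt^2=\gamma^3$. By (13) and (14), the vectors $u$, $\ell(x)$ and $\tau m$ have norm $O(t)$. For small $c_0$, the balls of radius $O(t)$ about $x_\star$ used here lie in $\mathcal X$. Then (7) gives $\|g\|\lesssim t$. For $k\ge1$, the same argument at the preceding index, together with $B_{k-1}\asymp B_k$, gives $\|g_{k-1}\|\lesssim t$.

Thus the geodesics to $y$, $x_+$ and $z$ stay in $\mathcal X$, and $\|H-I\|\lesssim\gamma^3$ along them. In particular, (5) and (14) yield $d(z,x_\star)^2\le R^2/B$.

**Step 3: reduction to one tangent space.** Transport $m$ and $m_+$ to $T_y\mathcal M$, and put $\delta=\tau m-g$ and $\bar\ell=\ell(y)+g$. The update (8) becomes

$$m_+=m-C\delta-ag. \tag{15}$$

Apply Lemma 1 with $(y',y)$ equal to $(y_{k-1},y_k)$, $(x_\star,y_k)$ and $(y_k,x_\star)$, in that order. Use $\|g+\nu w\|^2\le2\|g\|^2+2\nu\|w\|^2$ in the error terms. For small $c_0$, this gives

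$$
\begin{aligned}
F_k&\ge F_+-\langle g,\delta\rangle+\tfrac{\omega\nu}2\|\delta\|^2-O(\gamma^3)\|g\|^2,\\
0&\ge F_++\langle g,\bar\ell\rangle+\tfrac{\omega\nu}2\|\bar\ell\|^2-O(\gamma^3)\|g\|^2,\\
F_+&\ge\tfrac{\omega\nu}2\|\ell(x_+)\|^2.
\end{aligned}
$$

The first inequality is not needed at $k=0$, where $A=0$. The third, with (12), proves the second part of (11) at $k+1$.

Add the first two inequalities with weights $A$ and $a$. In the potentials, use (5) to replace $\ell(x)$ by $\bar\ell+\delta$ and $\ell(x_+)$ by $\bar\ell$. All terms containing $\bar\ell$ cancel, by (15) and $C_+=C+\omega\nu a$. Since $\omega_+\ge\omega$, we get $\Phi_+-\Phi\le Q+O(\gamma^3)E$, where

$$
\begin{aligned}
Q&=A\langle g,\delta\rangle+\langle m,\delta\rangle-\frac{C+\omega\nu A}2\|\delta\|^2+\frac{\|m_+\|^2}{2\omega B_+}-\frac{\|m\|^2}{2\omega B},\\
E&=A_+\|g\|^2+C\|\tau m\|^2+\tau\|m\|^2+C_+\|g\|^2+\|m_+\|\|g\|.
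\end{aligned}
$$

**Step 4: the quadratic form.** Put $b=\sqrt{\omega B}$, $b'=\sqrt{\omega B_+}$, and

$$p=\frac mb-\frac{A_+b}a\delta,\qquad p'=\frac{m_+}{b'}-\frac{Ab'}a\delta.$$

Eliminating $g$ by (15) and completing squares gives

$$Q=\frac{\|p'\|^2-\|p\|^2}2-\frac{S}{2a^2}\|\delta\|^2,\qquad S=\omega(A^2B_+-A_+^2B)+a(A_+C+AC_+).$$

Substituting $B=2C-1$ and $B_+=2C_+-1$, and then using (12),

$$S=\omega a(A+A_+)\big(\omega\nu A-(C-1)\big)+\gamma a(A_+C+AC_+)\ge\gamma aA_+C.$$

Next, (15) reads

$$ag=bp-b'p'+J\delta,\qquad J=\frac{\omega(A_+B-AB_+)}a-C=\omega B-2\omega^2\nu A-C.$$

On the other hand, substituting (9) into $ag=a\tau m-a\delta$ gives

$$ag=(b+\omega b')p+J\delta. \tag{16}$$

Hence $p'=-\omega p$. With (13), we conclude that

$$Q\le-\Omega(\gamma)\big(\|p\|^2+a\|\delta\|^2\big).$$

**Step 5: absorbing the errors.** By (12), $|J|\lesssim C$. So (13) and (16) give $A_+\|g\|^2\lesssim\|p\|^2+C\|\delta\|^2$. Also, $\tau m=\delta+g$ and (15) give $\|m\|+\|m_+\|\lesssim a(\|\delta\|+\|g\|)$. Therefore

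$$E\lesssim A_+\|g\|^2+a\|\delta\|^2\lesssim\|p\|^2+a\|\delta\|^2.$$

Since $\gamma\le c_0$, a sufficiently small universal $c_0$ ensures $Q+O(\gamma^3)E\le0$. This completes the induction. ∎

## C Proof of Lemma 3

Only convexity is used, so take $\nu=0$. Let $F_0=2(f(x_0)-f_\star)$ and $F_k=F(y_{k-1})$ for $k\ge1$. Define

$$P(x,m)=\tfrac12\|\ell(x)\|^2-\langle m,\ell(x)\rangle+\tfrac\xi2\|m\|^2,\qquad \Phi_k=A_kF_k+P(x_k,m_k).$$

Since $H(x_\star)=I$, we have $\xi\ge1$, and so $P\ge\frac12\|\ell-m\|^2$. We prove inductively that $F_k\ge f(x_k)-f_\star$ and

$$\Phi_k+sA_0\sum_{j<k}\|g_j\|^2\le\frac{\rho^2}2,\qquad \|\ell(x_k)\|^2\le\rho^2+\xi\sum_{j<k}\|g_j\|^2. \tag{17}$$

These statements hold at $k=0$. We again omit the current index.

**Step lengths.** From (17), $\|\ell(x)\|^2\le(1+s^3/2)\rho^2$, $\|m\|\le2.01\rho$ and $F_k\le s^4\rho^2/2$. Since $\tau\le\xi a/A\le\sqrt2s^2$, the step $u=\tau m$ has norm at most $3s^2\rho$. We also write $u$ for its transport to $y$.

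Convexity gives $f(y)-f_\star\le F_k+\|g\|\|u\|$. A trial descent step of length $4s^2\rho$ from $y$ therefore shows that

$$0\le F_k-s^2\rho\|g\|+8s^4\rho^2.$$

Thus $\|g\|\le t:=9s^2\rho$. All these steps lie in the prescribed ball, and (3) gives $F_+\ge f(x_+)-f_\star\ge0$.

**Function values.** Let $\lambda=1/2$ in case (i) and $\lambda=1-s$ in case (ii). We claim that

$$F_k\ge F_+-\langle g,u\rangle+\lambda\|g\|^2.$$

At $k=0$, this follows from $u=0$ and $F_1\ge0$. In case (i), it is convexity between $y$ and $x$. In case (ii), it follows from Lemma 1, since $60Kt^2\le s$ and $\mathbb B(y,12t)$ lies in the prescribed ball. Also, $F_+\le-\langle g,\ell(y)\rangle$. Hence

$$A_+F_+-AF_k\le A\langle g,u\rangle-a\langle g,\ell(y)\rangle-\lambda A\|g\|^2. \tag{18}$$

**The quadratic part.** Along a geodesic with velocity $w$, if the momentum has covariant derivative $-w$, then

$$P'=-\langle m,(\xi I-H)w\rangle.$$

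Split (8) into three operations.

1. Move from $x$ to $y$ with $w=u$. The momentum ends at $\bar m=(1/\tau-1)u=Au/(\xi a)$, and $P$ changes by at most $-s(A/a)\|u\|^2$.
2. Replace $\bar m$ by $\bar m-ag$. This changes $P$ by $a\langle g,\ell(y)\rangle-A\langle g,u\rangle+\chi A\|g\|^2$.
3. Move to $x_+$ with $w=-g$. At time $\theta$, the momentum is the transport of $\bar m-(a-\theta)g$. Since $a\ge1$ and $0\preceq H\preceq\xi I$, the change in $P$ is at most $\xi\|\bar m\|\|g\|=(A/a)\|u\|\|g\|$.

Adding these changes to (18) and maximizing over $\|u\|$ gives

$$\Phi_+-\Phi\le-\Big(\lambda-\chi-\frac1{4sa}\Big)A\|g\|^2\le-sA\|g\|^2,$$

because $\lambda-\chi\ge2s$ and $a\ge1/(4s^2)$. This proves the first part of (17). The second follows from

$$
\begin{aligned}
\|\ell(y)\|^2&\le\|\ell(x)\|^2-2\tau\langle m,\ell(x)\rangle+\xi\tau^2\|m\|^2\le(1-\tau)\|\ell(x)\|^2+\tau\rho^2,\\
\|\ell(x_+)\|^2&\le\|\ell(y)\|^2+2\langle g,\ell(y)\rangle+\xi\|g\|^2\le\|\ell(y)\|^2+\xi\|g\|^2.
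\end{aligned}
$$

Finally, $a/A\le\sqrt2s^2$ implies $\sqrt{A_+}-\sqrt A\ge\sqrt{\chi/(2\xi)}/(1+s^2)$. The result follows from $f(x_k)-f_\star\le\rho^2/(2A_k)$. ∎

## D Proof of Lemma 4

Put $x=\sqrt{B_k}$, $y=\sqrt{B_{k+1}}$ and $\omega=\omega_k$. By the definitions and (12),

$$2\omega\nu a_k=y^2-x^2,\qquad 2\omega\nu A_k\ge x^2-1,\qquad 2\omega\nu A_{k+1}\ge y^2-1.$$

Insert these into (9), bound each of the weights $1,\omega,\omega^2$ below by $\omega^2$, and use the identity

$$(y^2-x^2)(x^2+1)+2(x^2-1)y^2+2(y^2-1)xy=(x+y)^2\big(y^2-1-(y-x)^2\big).$$

We obtain $(y-x)^2\ge\omega^3\nu\big(y^2-1-(y-x)^2\big)$. Since $\nu/(1+\nu)=q$,

$$y-x\ge\sigma_k\sqrt{q(y^2-1)},\qquad \sigma_k=\omega_k^2\ge1-2\gamma_k.$$

Let $\alpha_k=\sqrt{B_k-1}$ and $\hat\alpha_k=\sqrt{\beta_k^2-1}$. Solving this quadratic inequality, and likewise the equation (2), gives

$$\alpha_{k+1}\ge G_{\sigma_k^2q}(\alpha_k),\qquad \hat\alpha_{k+1}=G_q(\hat\alpha_k),\qquad G_q(\alpha)=\frac{\sqrt{q(1+\alpha^2)}+\sqrt{q+\alpha^2}}{1-q}.$$

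As $\sigma_k\ge0.8$, both $1+\alpha_k$ and $1+\hat\alpha_k$ are at least $(1+\sqrt q/2)^k$. Since $\gamma_k=\gamma_0B_k^{-1/4}$, it follows that

$$\sqrt q\sum_k\gamma_k\lesssim\gamma_0,\qquad \sqrt q\sum_k\beta_k^{-2}\lesssim1. \tag{19}$$

For $0<\theta\le\sigma\le1$,

$$G_{\sigma^2q}(\theta\alpha)\ge\theta\,\frac{\sqrt{q(1+\sigma^2\alpha^2)}+\sqrt{q+\alpha^2}}{1-\sigma^2q}\ge\theta\big(1-4(1-\sigma)\sqrt q\big)G_q(\alpha).$$

The second inequality uses $\sqrt{1+\sigma^2\alpha^2}\ge\sqrt{1+\alpha^2}-(1-\sigma)\alpha$ and $(1-q)/(1-\sigma^2q)\ge1-4q(1-\sigma)$, together with $q\le1/2$.

Since $G_q$ is increasing and $\sigma_k\ge\sigma_0$, induction gives $\alpha_k\ge\theta_k\hat\alpha_k$, where

$$\theta_k=\sigma_0\prod_{j<k}(1-8\gamma_j\sqrt q)\ge e^{-O(\gamma_0)}$$

by (19). Hence $B_k\ge\theta_k^2\beta_k^2$, which is the first claim.

Finally, (2) gives

$$1-\sqrt q\le\beta_k/\beta_{k+1}\le1-\sqrt q+\sqrt q\,\beta_{k+1}^{-2}.$$

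Taking products and using (19) proves the remaining claims. ∎

## E Proof of Theorem 1

If $KR^2\le c_0^4$, the distance bound follows from Lemmas 2 and 4. Otherwise we use a standard restart argument to localize the minimizer.

**The localization procedure.** For $r=R,R/2,\dots$, as long as $r>c_0^2/\sqrt K$, we perform one stage. A stage turns a point $p$ with $d(p,x_\star)\le r$ into a point with objective error at most $qr^2/8$. By (3), that point is within $r/2$ of $x_\star$.

A stage starts at $p$ with constrained gradient steps of the kind used in [12, Appendix D]:

$$x\leftarrow\arg\min_{x'\in\mathbb B(p,2r)}\Big\{\langle\operatorname{grad}f(x),\mathrm{Exp}_x^{-1}(x')\rangle+\tfrac12d(x,x')^2\Big\}.$$

Each step uses one gradient, and the subproblem does not otherwise involve $f$. After the first stage, the sublevel set of $p$ lies in $\mathbb B(p,2r)$, so these are ordinary gradient steps.

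Comparison with the feasible point $\mathrm{Exp}_x(\theta\ell(x))$ shows that the objective errors satisfy

$$\Delta_{j+1}\le(1-\theta)\Delta_j+\tfrac92\theta^2r^2\qquad(0\le\theta\le1).$$

Taking $\theta=2/(j+2)$ gives $\Delta_n\le18r^2/n$. Put $\xi=5(1+r\sqrt K)$.

- If $1/q\le\xi$, take $n=\lceil144/q\rceil$ such steps.
- Otherwise, take $n=\lceil11A_0\rceil$ such steps, where $A_0=16^4\xi$. The hypotheses of Lemma 3(i) then hold with $\rho=4r$, by (4). Follow with $\lceil23\sqrt{\xi/q}\rceil$ iterations of (8), (10), using $s=1/16$ and $\chi=1/4$.

In both cases the error is at most $qr^2/8$, and the stage uses $O(\sqrt{\xi/q})$ gradients. Since $\xi\lesssim r\sqrt K$ at every stage, the total number of gradients is

$$n_1\lesssim(KR^2)^{1/4}/\sqrt q.$$

**Combining the phases.** The new radius $c_0^2/\sqrt K$ is smaller than $R$, and the new value $\gamma_0=c_0$ is smaller than $(KR^2)^{1/4}$. Put $j=\max\{k-n_1,0\}$. Lemmas 2 and 4, or the initial distance bound if $k<n_1$, give

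$$d(\hat x_k,x_\star)^2\le e^{O(c_0)}R^2/\beta_j^2.$$

By Lemma 4, $\beta_k/\beta_j\le(1-\sqrt q)^{-n_1}\le e^{2n_1\sqrt q}$. This proves the distance bound. The objective bound follows from (3) and Lemma 4. ∎

## F Proof of Theorem 2

Let $\eta=1/(2\zeta)$, and suppose that $d(x,x_\star)\le R$. Write $g=\operatorname{grad}f(x)$ and $\Delta=f(x)-f_\star$. By (7), $\|g\|\le R$, so (3) gives $\|g\|^2\le2\Delta$. Since $H\preceq2\zeta I$ on $\mathbb B(x_\star,2R)$, the point $x'=\mathrm{Exp}_x(-\eta g)$ satisfies

$$d(x',x_\star)^2\le d(x,x_\star)^2-2\eta\Delta+\eta\|g\|^2\le R^2.$$

Moreover, $\|g\|\ge\Delta/R$, so $f(x')-f_\star\le\Delta-\eta\Delta^2/(2R^2)$. After the $n$ initial steps, the distance to $x_\star$ is therefore at most $R$, and the error is at most $4\zeta R^2/n\le sR^2/(2A_0)$.

Take $\rho=(1+s)R$. On $\mathbb B(x_\star,(1+s)\rho)$, (4) gives $H\preceq(1+s)^2\zeta I=(1-s)\xi I$. For large $c_3$, the assumption on $N$ also gives $s\le1/120$ and $K\rho^2s^3\le1/5000$. Thus Lemma 3(ii) applies. Since $n\le10sN$,

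$$f(\hat x_N)-f_\star\le\frac{(1+s^2)^2(1+s)^4}{(1-s)(1-3s)(1-10s)^2}\cdot\frac{\zeta R^2}{N^2}=(1+O(s))\frac{\zeta R^2}{N^2}.\qquad∎$$

## G Proof of Proposition 1

Put $r=R/2$. We use the half-space model $\{(w,h):w\in\mathbb R^n,\ h>0\}$, with metric $(\|dw\|^2+dh^2)/h^2$. Let

$$f_0(w,h)=\tfrac12d\big((w,h),(0,1)\big)^2+r\log(1+\|w\|^2/h^2).$$

The logarithm is the sum of the Busemann functions $-\log h$ and $\log((h^2+\|w\|^2)/h)$. Each has unit gradient and Hessian between $0$ and $I$. The Hessian of the first is $\|dw\|^2/h^2$.

For $\|p\|=e^r$ and $I\preceq Q\preceq\frac{23}{22}I$, set

$$f=f_0\circ\Psi,\qquad \Psi(w,h)=(Q^{1/2}(w-p),h).$$

The minimizer is $x_\star=(p,1)$. The starting point $x_0=(0,e^r)$ is within $r+\log3\le R$ of it.

**Convexity and smoothness.** A unit-speed geodesic satisfies $w''=2w'h'/h$ and $h''=(h'^2-\|w'\|^2)/h$. Its image under $\Psi$ therefore has squared speed in $[1,2]$. The covariant acceleration of the image is vertical, with norm at most $\|w'\|^2/(22h^2)$.

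On $\Psi(\mathcal X)$, we have $\|\operatorname{grad}f_0\|\le22r$. So the acceleration contributes at most $r\|w'\|^2/h^2$, in absolute value, to the second derivative of $f$ along the geodesic. The Hessian of $-r\log h$ compensates for this term. Hence the second derivative lies in $[1,50r]$, and (3) holds with $\mu=1$ and $L=50r$.

**Hardness.** The value and gradient of $f$ at $(w,h)$ are determined by $h$ and by the value and gradient of $P(w)=(w-p)^\top Q(w-p)$. We use the classical lower bound for quadratics of fixed condition number ([24]; see also [3, Section 2.1.4]). It states that, for large $n$ and any deterministic method making $k$ queries, some such $P$ forces the output to satisfy

$$\|w-p\|\ge e^{-O(k+1)}\|p\|.$$

The hard instance is a rotation of one fixed quadratic, so knowing $\|p\|$ and $\min P$ does not help the method.

For a suitable $k\asymp r$, the output therefore has $\|w-p\|\ge e^{r/2}$. Since

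$$\cosh d((w,h),x_\star)=\frac{\|w-p\|^2+h^2+1}{2h}\ge\|w-p\|,$$

its distance from $x_\star$ is at least $r/2=R/4$. On the other hand, $q=1/(50r)$, so Lemma 4 gives $\beta_k^2=e^{\Omega(\sqrt R)}$. This proves the claim. ∎
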